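# The Optimal Depth of Rectifier Networks with High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which depth gives a rectifier network the most linear regions when its number of neurons $N$ is proportional to its input dimension $n_0$. We prove that (i) pyramidal networks can realize almost all $2^N$ activation patterns for $N$ up to $(3-\varepsilon)n_0$, whereas shallow networks stop at $2n_0$; (ii) at every depth, one more layer multiplies the maximal number of regions by an exponential factor, unless that number is already $2^{N-o(N)}$; and (iii) the least depth attaining the best exponential rate is a nondecreasing function of $N/n_0$, which diverges logarithmically at a finite critical ratio $\kappa\in[3,6]$ and is infinite from there on. This answers, in the limit of large inputs, a question of Serra, Tjandraatmadja and Ramalingam. We also show that some deep network has more regions than every shallow network of the same size exactly when $N\ge n_0+2$.

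## 1. Introduction

A network of rectified linear units (ReLUs) computes a piecewise linear function, and the number of its linear regions is a standard way to compare architectures. When the input dimension is fixed, this comparison strongly favors depth. Pascanu et al. (2014) and Montúfar et al. (2014) fold the input space repeatedly and obtain a number of regions that is exponential in the number of layers. Arora et al. (2018) and Serra et al. (2018) improve the construction. Upper bounds are given by Montúfar (2017) and Serra et al. (2018), and refined by Hinz and van de Geer (2019) and Hinz (2021). Huchette et al. (2023) survey the area.

In applications, however, the input dimension is often comparable to the number of neurons. Serra et al. (2018) noticed that the comparison can then be reversed: if $n_0\ge N$, a single layer is best. They also observed that the depth maximizing their upper bound grows with $N$ and falls with $n_0$. They asked whether the true number of regions behaves in the same way, so that depth could be chosen from these two parameters.

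The bounds above are too far apart to decide this. In the folding constructions of Montúfar et al. (2014) and Serra et al. (2018), the neurons outside the last layer contribute a factor of at most $4^{1/3}$ each. The upper bound of Serra et al. allows them a factor close to $2$. The gap between the two is exponential in $N$.

We avoid this gap by comparing optimal networks with one another. The main ingredient is a layer that realizes almost all of its activation patterns while passing a linear number of dimensions to the next layer.

**Main Contributions**

- We determine the maximal number of regions, up to a factor $1-o(1)$, for pyramidal networks of any depth. It is $(1-o(1))2^N$ if the widths are large, $n_1/n_0$ stays below $3/2$, and the later ratios $n_{l+1}/n_l$ stay below $1/2$. Conversely, $2^{N-o(N)}$ regions are possible only for pyramids, with the constants $2$ and $2/3$. (See Section 3.)

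- We prove that each added layer gives an exponential gain until $2^{N-o(N)}$ regions are reached. The optimal depth is therefore monotone in $N/n_0$, as Serra et al. suggested. Unlike the depth suggested by their bound, it becomes infinite at a finite value of $N/n_0$. (See Section 4.)

- We describe the architectures that attain the maximum exactly. Their depth is bounded for ratios below $3$, is $\Theta(\log n_0)$ at suitable sizes near the critical ratio, and is unbounded beyond it. If all widths must be equal, the optimal depth is instead $\Theta(1+N/n_0)$, and this restriction costs an exponential factor at every ratio above $2$. (See Section 5.)

Our hierarchy concerns the number of regions at a fixed size. For a hierarchy in approximation power, see Safran (2026).

## 2. Notations and Background

A network has an input $\mathbf h^0=\mathbf x\in\mathbb R^{n_0}$ and hidden layers

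$$\mathbf z^l=W^l\mathbf h^{l-1}+\mathbf b^l,\qquad \mathbf h^l=\max\{0,\mathbf z^l\}\in\mathbb R^{n_l},\qquad l=1,\dots,L.$$

Its *architecture* is $\mathbf n=(n_1,\dots,n_L)$, its *depth* is $L$, and its *size* is $N=|\mathbf n|=n_1+\dots+n_L$. We write $t_l=n_l+\dots+n_L$, with $t_l=0$ for $l>L$. Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$.

The *activation pattern* of an input is $\mathcal S=(S^1,\dots,S^L)$, where $S^l=\{i:z_i^l>0\}$. We count regions as Serra et al. (2018) do. Stargalla et al. (2025) compare the definitions in use.

**Definition 1.** A *linear region* consists of all inputs sharing one activation pattern. We let $R(n_0;\mathbf n)$ be the maximal number of linear regions over all weights and biases. For $L\in\{1,2,\dots,\infty\}$, we let $R_L(n_0,N)$ be the maximum of $R(n_0;\mathbf n)$ over architectures of size $N$ and depth at most $L$.

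These numbers do not decrease when inputs or neurons are added. To compose networks, we also count the regions that are mapped onto a common open set, in the spirit of Montúfar et al. (2014).

Let $X_{\mathcal S}$ be the set of inputs that have pattern $\mathcal S$ and no zero preactivation. It is open and convex, and every $\mathbf h^l$ is affine on it. We call $\mathcal S$ *strict* if $X_{\mathcal S}\ne\emptyset$.

**Definition 2.** Given an affine *read-out* $g:\mathbb R^{n_L}\to\mathbb R^k$, a strict pattern $\mathcal S$ is *covering* if the origin is an interior point of $g(\mathbf h^L(X_{\mathcal S}))$. We let $C_k(n_0;\mathbf n)$ be the maximal number of covering patterns over all networks and read-outs.

For the empty architecture, $R=1$, and $C_k$ is $1$ if $k\le n_0$ and $0$ otherwise. The next lemma is proved in Appendix A.

**Lemma 1.**

- **(a)** $C_k(n_0;\mathbf n)\le C_0(n_0;\mathbf n)=R(n_0;\mathbf n)$.
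- **(b) Series.** $C_{k'}(n_0;\mathbf n,\mathbf m)\ge C_k(n_0;\mathbf n)\,C_{k'}(k;\mathbf m)$.
- **(c) Parallel.** $C_{k+k'}(n_0+n_0';\mathbf n+\mathbf n')\ge C_k(n_0;\mathbf n)\,C_{k'}(n_0';\mathbf n')$ for architectures of equal depth. If $k=k'=0$, the depths may differ, and the shorter architecture is padded with zeros.
- **(d) Cutting.** $R(n_0;\mathbf n,\mathbf m)\le R(n_0;\mathbf n)\,R(n_L;\mathbf m)\le R(n_0;\mathbf n)\,2^{|\mathbf m|}$.

We use four classical results.

1. A single layer satisfies $R(n_0;n)=\sum_{j\le n_0}\binom nj$. An arrangement of $n$ hyperplanes in general position attains this value, and $\binom{n-1}{n_0}$ of its regions are bounded (Buck, 1943).

2. If $B_m$ is the number of heads in $m$ fair coin tosses and $s\ge0$, then each of the events $B_m\ge m/2+s$ and $B_m\le m/2-s$ has probability at most $\exp(-2s^2/m)$ (Hoeffding, 1963).

3. A family $\mathcal F$ of subsets of $[m]$ *shatters* $J$ if every subset of $J$ has the form $T\cap J$ with $T\in\mathcal F$. Every family shatters at least $|\mathcal F|$ sets (Pajor, 1985).

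4. Among $D$-dimensional polytopes with at most $v$ facets, the dual cyclic polytope has the most faces (McMullen, 1970). It has $\sum_{i=0}^D c_i2^i$ nonempty faces, where $c_i=c_{D-i}=\binom{v-D+i-1}{i}$ for $i\le D/2$ (Ziegler, 1995, Chapter 8).

## 3. Tighter Bounds for Large Input Dimensions

### 3.1 A Lower Bound for Pyramidal Networks

A single layer can realize almost all of its patterns when $N/n_0$ stays below $2$, and only a vanishing fraction when it stays above $2$. This is the threshold of Cover (1965). Deep networks can pass it.

**Theorem 2.** *Let $0<\delta<1$. Suppose that $n_1\le\frac32(1-\delta)n_0$ and that $n_{l+1}\le\frac12(1-\delta)n_l$ for $1\le l<L$. Then*

$$R(n_0;\mathbf n)\ \ge\ 2^N\Big(1-2\sum_{l=1}^L\exp(-\delta^2n_l/128)\Big).$$

For fixed $\delta$, the sum tends to zero as $n_L\to\infty$, uniformly in $L$. The sizes allowed by the theorem approach $\frac32(1+\frac12+\frac14+\cdots)n_0=3n_0$.

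The proof stacks copies of one kind of layer. We use the evenness condition for cyclic polytopes (Gale, 1963) twice, once for the inactive units and once for the active ones. A related pairing of two cyclic polytopes is used by von Stengel (1999) to build games with many equilibria.

**Lemma 3.** *If $n\ge1$, $d\ge 2n/3$ and $0\le k\le n/3$, then*

$$C_k(d;n)\ \ge\ 2^n\left(1-\exp\Big(-\frac{(3d-2n)^2}{8n}\Big)-\exp\Big(-\frac{(n-3k)^2}{8n}\Big)\right).$$

*Proof.* Identify the input space with the real polynomials $p$ of degree less than $d$. Define the layer and its read-out by

$$z_i=p(i)\quad(i\in[n]),\qquad g(\mathbf h)=\sum_{i=1}^n(-1)^ih_i\,(1,i,\dots,i^{k-1}).$$

List a set $S\subseteq[n]$ in increasing order and divide the list into maximal runs of equal parity. Let $\operatorname{alt}(S)$ be the number of runs, and let $\bar S=[n]\setminus S$. We claim that $S$ is covering whenever

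$$\operatorname{alt}(\bar S)>n-d\qquad\text{and}\qquad\operatorname{alt}(S)>k.\tag{1}$$

*The inactive units.* Let $T$ contain one element from each run of $\bar S$. The polynomial $p_T(t)=\prod_{i\in[n]\setminus T}(t-i)$ has degree $n-\operatorname{alt}(\bar S)<d$. It has an even number of roots between consecutive elements of $T$, so its sign is constant on $T$. Negate it if necessary to make that sign negative. Summing over all choices of $T$ gives an input $p_0$ that is zero on $S$ and negative on $\bar S$.

Since $|S|\le n-\operatorname{alt}(\bar S)<d$, interpolation lets us perturb $p_0$ so that it takes any sufficiently small positive values on $S$ and stays negative on $\bar S$. Hence, for some $\varepsilon>0$, the outputs on $X_S$ include the set

$$Q=\{\mathbf h:\ 0<h_i<\varepsilon\text{ for }i\in S,\ \ h_i=0\text{ for }i\in\bar S\}.$$

*The active units.* Suppose that the origin is not interior to the convex set $g(Q)$. Then some nonzero linear form is nonnegative on $g(Q)$. Its coefficients define a nonzero polynomial $q$ of degree less than $k$ with $(-1)^iq(i)\ge0$ for all $i\in S$. Choose $i_0<\dots<i_k$ in $S$ with alternating parities. The divided difference of order $k$ vanishes:

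$$\sum_{r=0}^k\frac{q(i_r)}{\prod_{s\ne r}(i_r-i_s)}=0.$$

All nonzero terms have the same sign, so all terms vanish. Then $q$ has $k+1$ roots, a contradiction. This proves the claim.

*Counting the sets that satisfy (1).* Include each positive integer in a random set independently with probability $1/2$, and let $S$ be its part in $[n]$. Put $s_0=0$, and let $s_i$ be the first included integer after $s_{i-1}$ that has the opposite parity. Then $s_i-s_{i-1}=2G_i-1$, where the $G_i$ are independent waiting times for a head in fair coin tosses.

Fix an integer $0\le r\le n/3$, and put $m=\lfloor(n+r+1)/2\rfloor\le n$. If $\operatorname{alt}(S)\le r$, then $s_{r+1}>n$, so $G_1+\dots+G_{r+1}>m$. Since $m/2-r\ge(n-3r)/4$,

$$\Pr[\operatorname{alt}(S)\le r]\le\Pr[B_m\le r]\le\exp\Big(-\frac{(n-3r)^2}{8n}\Big).$$

Apply this to $S$ with $r=k$, and to $\bar S$ with $r=n-d$. If $d>n$, the first condition in (1) always holds. ∎

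*Proof of Theorem 2.* If $\delta n_l<6$ for some $l$, the claimed bound is negative, so assume otherwise. For $1\le l<L$ we have $n_l-2n_{l+1}\ge\delta n_l$. Hence there is an integer $k_l$ with

$$2n_{l+1}+\delta n_l/4\le 3k_l\le n_l-\delta n_l/4.$$

Put $k_0=n_0$ and $k_L=0$. For every $l$, both $3k_{l-1}-2n_l$ and $n_l-3k_l$ are at least $\delta n_l/4$. Lemma 3 gives

$$C_{k_l}(k_{l-1};n_l)\ge2^{n_l}\big(1-2\exp(-\delta^2n_l/128)\big).$$

Combine the layers with Lemma 1(b). ∎

### 3.2 An Upper Bound on the Number of Linear Regions

The pyramidal shape is also necessary. We measure the departure from it by the *excess*

$$E=(n_1-2n_0)_++\sum_{l=1}^{L-1}\big(n_{l+1}-\tfrac23n_l\big)_+.$$

Summing over layers shows that

$$t_{l+1}\le\tfrac23t_l+E\quad(l\ge1)\qquad\text{and}\qquad N\le 6n_0+3E.\tag{2}$$

**Theorem 4.** *Every nonempty architecture satisfies $R(n_0;\mathbf n)\le2^N\exp\big(-E^2/(16N)\big)$.*

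The first lemma separates the last layer from the rest of the network. It is also what allows us to replace that layer in Section 4.

**Lemma 5.** $R(n_0;\mathbf n,m)\le\sum_{j=0}^m\binom mj\,C_j(n_0;\mathbf n)$.

*Proof.* By Lemma 1(a), it suffices to count strict patterns. Fix a strict pattern $\mathcal S$ of the layers $\mathbf n$, and let $\mathcal F_{\mathcal S}$ be the family of sets $T\subseteq[m]$ for which $(\mathcal S,T)$ is strict. For $J\subseteq[m]$, let $g_J$ be the read-out formed by the preactivations of the units $J$ in the last layer.

If $\mathcal F_{\mathcal S}$ shatters $J$, then the convex set $g_J(\mathbf h^L(X_{\mathcal S}))$ meets every open orthant. No nonzero linear form is nonnegative on such a set, so the origin lies in its interior. Thus $\mathcal S$ is covering for $g_J$.

Each $J$ is therefore shattered by at most $C_{|J|}(n_0;\mathbf n)$ of the families. Sum Pajor's inequality over $\mathcal S$. ∎

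The second lemma limits the number of dimensions that a layer can pass on. It relies on McMullen's theorem, whose version for Minkowski sums was applied to maxout networks by Montúfar et al. (2022).

**Lemma 6.** *For all $d$ and $j$, $\ C_j(d;n)\le2^{n+2}\exp\big(-(3j-n)_+^2/(8(n+1))\big)$.*

*Proof.* If some pattern is covering for $g:\mathbb R^n\to\mathbb R^j$, then $g$ is surjective. Choose $M$ so large that the polytope

$$P=\Big\{\mathbf h\ge0:\ g(\mathbf h)=0,\ \sum_ih_i\le M\Big\}$$

contains a point with support $S$ for each covering pattern $S$. The faces $\{\mathbf h\in P:h_i=0\text{ for }i\notin S\}$ are then nonempty and distinct. The polytope has dimension $D\le n-j$ and at most $n+1$ facets.

Put $r=n+1-D$ and $s=\lfloor D/2\rfloor$. The number of nonempty faces is at most

$$2\sum_{i=0}^{s}\binom{r+i-1}{i}2^{D-i}=2^{n+2}\Pr[B_{r+s}\ge r].$$

The equality holds because $\binom{r+i-1}{i}2^{-r-i}$ is the probability of exactly $i$ tails before the $r$-th head. Finally, $r+s\le n+1$ and $r-s\ge(3j-n)/2$, so Hoeffding's inequality gives the result. ∎

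*Proof of Theorem 4.* Consider first two layers of widths $n$ and $m$, and put $\Delta=(3m-2n)_+$. For every $j$ we have $\Delta\le3|m-2j|+2(3j-n)_+$. By the Cauchy–Schwarz inequality,

$$\frac{(m-2j)^2}{2m}+\frac{(3j-n)_+^2}{8(n+1)}\ \ge\ \frac{\Delta^2}{18m+32(n+1)}.$$

Since $\binom mj\le2^m\exp(-(m-2j)^2/(2m))$, Lemmas 5 and 6 give

$$R(d;n,m)\le4(m+1)\,2^{n+m}\exp\Big(-\frac{\Delta^2}{32(n+m+1)}\Big).$$

By Lemma 1(c), $R(d;n,m)^K\le R(Kd;Kn,Km)$. Apply the last bound to the right side, take $K$-th roots, and let $K\to\infty$. As $9/32\ge1/4$, we obtain

$$R(d;n,m)\le2^{n+m}\exp\Big(-\frac{(m-\frac23n)_+^2}{4(n+m)}\Big).$$

For the first layer alone, Hoeffding's inequality gives $R(n_0;n_1)\le2^{n_1}\exp(-(n_1-2n_0)_+^2/(4n_1))$.

Now cut the network in two ways: into the blocks of layers $(1,2),(3,4),\dots$, and into the blocks $(1),(2,3),(4,5),\dots$. Bound a leftover last layer by $2^{n_L}$. Multiplying the two bounds from Lemma 1(d),

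$$R(n_0;\mathbf n)^2\le4^N\exp\left(-\frac{(n_1-2n_0)_+^2}{4n_1}-\sum_{l=1}^{L-1}\frac{(n_{l+1}-\frac23n_l)_+^2}{4(n_l+n_{l+1})}\right).$$

The denominators add up to at most $8N$. By the Cauchy–Schwarz inequality, the right side is at most $4^N\exp(-E^2/(8N))$. ∎

## 4. The Depth That Maximizes the Number of Linear Regions

For $\alpha\ge0$ and $L\in\{1,2,\dots,\infty\}$, define the exponential rate

$$\Phi_L(\alpha)=\lim_{n_0\to\infty}\frac1{n_0}\log R_L(n_0,\lfloor\alpha n_0\rfloor).$$

Appendix B shows that this limit exists and is the same along any sequence with $N/n_0\to\alpha$. The function $\Phi_L$ is continuous, nondecreasing and concave, with $0\le\Phi_L(\alpha)\le\alpha$. Moreover, every architecture of depth at most $L$ satisfies

$$\log R(n_0;\mathbf n)\le n_0\,\Phi_L(|\mathbf n|/n_0).\tag{3}$$

The *optimal depth* $L^*(\alpha)$ is the least $L\in\{1,2,\dots,\infty\}$ with $\Phi_L(\alpha)=\Phi_\infty(\alpha)$. Any smaller depth loses an exponential factor. Our main result is the following.

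**Theorem 7.** *There are constants $2=\kappa_1<\kappa_2<\kappa_3<\cdots$ with a limit $\kappa\in[3,6]$ such that, for every finite $L$:*

- **(a)** *$\Phi_L(\alpha)=\alpha$ if and only if $\alpha\le\kappa_L$, and $\Phi_\infty(\alpha)=\alpha$ if and only if $\alpha\le\kappa$;*
- **(b)** *$\Phi_{L+1}(\alpha)>\Phi_L(\alpha)$ for every $\alpha>\kappa_L$;*
- **(c)** *$\kappa\,(1/3)^L\le\kappa-\kappa_L\le\kappa\,(2/3)^L$.*

*Consequently, $L^*$ is nondecreasing and takes every positive integer value. It is infinite for $\alpha\ge\kappa$, and for $0<\alpha<\kappa$,*

$$\log_3\frac{\kappa}{\kappa-\alpha}\ \le\ L^*(\alpha)\ \le\ \Big\lceil\log_{3/2}\frac{\kappa}{\kappa-\alpha}\Big\rceil.$$

The theorem has two consequences for the choice of depth.

1. **Deep versus shallow.** Deep networks have exponentially more regions than shallow ones exactly when there are more than two neurons per input. Two layers already suffice for this.

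2. **A finite critical ratio.** The bound in Theorem 1 of Serra et al. (2018) equals $2^{N-o(N)}$ for a fixed number of equal layers of width at most $2n_0$. It thus suggests that depth $\lceil\alpha/2\rceil$ is always enough. In fact, with six or more neurons per input, no fixed depth is enough.

To prove (b), we charge a price for each neuron and show that a wide last layer is never the best use of its neurons. Fix $\lambda\in(0,1)$, and put

$$\theta=2^{-\lambda},\qquad\rho=\frac{\theta}{1-\theta},\qquad V(n_0;\mathbf n)=\theta^{|\mathbf n|}R(n_0;\mathbf n).$$

With $j$ inputs, one layer can reach a value $V$ of roughly $\rho^j$. Two layers do exponentially better, at every price.

**Lemma 8.** *There are $c>0$ and $\tau>\rho$, depending only on $\lambda$, such that for every $j\ge0$ some architecture $\mathbf m_j$ of depth at most 2 has $V(j;\mathbf m_j)\ge c\,\tau^j$.*

*Proof.* For a layer with $k$ inputs and width $m=\lceil k/(1-\theta)\rceil$, Stirling's formula gives

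$$V(k;m)\ge\binom mk\theta^m=\rho^k\binom mk(1-\theta)^k\theta^{m-k}=\rho^k\,2^{-o(k)}.$$

We place one more layer in front of this one, using Lemma 1(b).

Suppose that $\theta\ge2/3$. We use the zigzag construction of Serra et al. (2018). The function

$$3x_+-2(x-2)_++2(4-x)_+-9$$

crosses zero at $-\frac12,1,3,5$, once in each of its four regions. Thus $C_1(1;3)\ge4$, and $C_j(j;3j)\ge4^j$ by Lemma 1(c). Taking $k=j$ gives the value $(4\theta^3\rho)^j\,2^{-o(j)}$. The base exceeds $\rho$, since $4\theta^3\ge32/27$.

Suppose instead that $1/2<\theta<2/3$. Put $n=\lfloor\frac32j-j^{2/3}\rfloor$ and $k=\lfloor\frac12j-j^{2/3}\rfloor$. Lemma 3 gives $C_k(j;n)\ge2^{n-1}$ for large $j$, and we obtain the value $\big((2\theta)^3\rho\big)^{j/2}\,2^{-o(j)}$. The base again exceeds $\rho$, since

$$\frac{(2\theta)^3}{\rho}-1=8\theta^2(1-\theta)-1=(2\theta-1)(1+2\theta-4\theta^2)>0.$$

In either case, choose $\tau$ strictly between $\rho$ and the base. This handles all large $j$. For the remaining $j$, use the empty architecture and make $c$ small. ∎

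**Lemma 9.** *There are $\eta,K>0$, depending only on $\lambda$, such that for every $n_0$, every architecture $\mathbf n$ and each of its layers $l$, some architecture $\mathbf n'$ of depth at most $l+1$ satisfies*

$$\log V(n_0;\mathbf n')\ \ge\ \log V(n_0;\mathbf n)+\eta\,n_l-t_{l+1}-K.$$

*Proof.* Put $\mathbf p=(n_1,\dots,n_{l-1})$. Among the architectures $(\mathbf p,\mathbf m_j)$ with $0\le j\le n_l$, let $\mathbf n'$ have the largest value $V'$. By Lemmas 1(b) and 8,

$$\theta^{|\mathbf p|}\,C_j(n_0;\mathbf p)\le c^{-1}\tau^{-j}\,V'\qquad(0\le j\le n_l).$$

Lemmas 1(d) and 5 now give

$$V(n_0;\mathbf n)\le2^{t_{l+1}}\,\theta^{|\mathbf p|+n_l}\sum_{j=0}^{n_l}\binom{n_l}{j}C_j(n_0;\mathbf p)\le c^{-1}\,2^{t_{l+1}}\Big(\theta+\frac\theta\tau\Big)^{n_l}V'.$$

Since $\theta+\theta/\tau<\theta+\theta/\rho=1$, taking logarithms proves the lemma. ∎

*Proof of Theorem 7.* **Part (a).** By concavity, $\Phi_L(\alpha)/\alpha$ is nonincreasing. Hence $\{\alpha:\Phi_L(\alpha)=\alpha\}$ is a closed interval starting at $0$. Let $\kappa_L$ be its right endpoint, and let $\kappa=\kappa_\infty$.

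Call a sequence of architectures with $n_0\to\infty$ and $N/n_0\to\alpha$ *saturated* if $\log R(n_0;\mathbf n)=N-o(n_0)$. A saturated sequence of depth at most $L$ and ratio $\alpha$ exists exactly when $\alpha\le\kappa_L$. By Lemma 1(d), deleting final layers preserves the property $\log R=N-o(n_0)$. By Theorem 4, a saturated sequence has $E=o(n_0)$, so (2) gives $\kappa\le6$.

The formula for a single layer gives $\kappa_1=2$. Apply Theorem 2 to the widths

$$n_1=\big\lfloor\tfrac32(1-\delta)n_0\big\rfloor,\qquad n_{l+1}=\big\lfloor\tfrac12(1-\delta)n_l\big\rfloor,\tag{4}$$

and let $\delta\to0$. This gives $\kappa_L\ge3(1-2^{-L})$. In particular, $\kappa_2>2$ and $\kappa\ge3$.

**Part (b).** Suppose that $\Phi_{L+1}(\alpha)=\Phi_L(\alpha)<\alpha$. Take a supporting line of the concave function $\Phi_{L+1}$ at $\alpha$, so that

$$\Phi_{L+1}(\beta)\le\lambda\beta+\mu\quad\text{for all }\beta\ge0,$$

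with equality at $\beta=\alpha$. Setting $\beta=0$ gives $\mu\ge0$, and hence $\lambda<1$. Also $\lambda>0$, because $\Phi_1$ is unbounded. We use this $\lambda$ as the price.

By (3), every architecture of depth at most $L+1$ has $\log V\le\mu n_0$. On the other hand, an architecture attaining $R_L(n_0,\lfloor\alpha n_0\rfloor)$ has $\log V=\mu n_0-o(n_0)$. Lemma 9 therefore shows that each of its layers satisfies

$$\eta\,n_l\le t_{l+1}+o(n_0).$$

There are at most $L$ layers. Going backward from the last one, we find that every width is $o(n_0)$. This contradicts $N/n_0\to\alpha>0$.

**Part (c), upper bound.** Take a saturated sequence of ratio $\kappa$. By (2), $t_{L+1}\le(2/3)^LN+3E$, and $E=o(n_0)$. Along a subsequence, its first $L$ layers form a saturated sequence of ratio at least $\kappa(1-(2/3)^L)$. Thus $\kappa-\kappa_L\le\kappa(2/3)^L$, and in particular $\kappa_L\to\kappa$.

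**Part (c), lower bound.** Take a saturated sequence of depth at most $L$ and ratio $\kappa_L$. Pass to a subsequence with constant depth $L'\le L$ and with $n_l/n_0\to a_l$ for each $l$.

Fix $l$ and put $\mathbf p=(n_1,\dots,n_{l-1})$. Lemma 5, applied to the first $l$ layers, gives an index $j$ with

$$\binom{n_l}{j}\,C_j(n_0;\mathbf p)\ge2^{|\mathbf p|+n_l-o(n_0)}.$$

The first factor is at most $2^{n_l}\exp(-(n_l-2j)^2/(2n_l))$, and the second is at most $2^{|\mathbf p|}$. It follows that $j=n_l/2+o(n_0)$ and $\log C_j(n_0;\mathbf p)=|\mathbf p|-o(n_0)$.

For $M\in\{1,2,\dots,\infty\}$, append to $\mathbf p$ an architecture attaining $R_M(j,\lfloor\kappa_Mj\rfloor)$. By Lemma 1(b), the new sequence is saturated. Hence

$$\kappa_{l-1+M}\ \ge\ a_1+\dots+a_{l-1}+\kappa_M\,a_l/2.\tag{5}$$

Put $r_l=\kappa-a_1-\dots-a_l\ge0$. With $M=\infty$, inequality (5) gives $a_l\le2r_{l-1}/\kappa\le\frac23r_{l-1}$. Thus $r_l\ge r_{l-1}/3$, and $\kappa-\kappa_L=r_{L'}\ge\kappa\,3^{-L}$.

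**Remaining claims.** Apply (5) with $M=2$ and the last $l$ for which $a_l>0$. This gives $\kappa_{L+1}\ge\kappa_L+(\kappa_2/2-1)a_l>\kappa_L$. By (a) and (b), a finite $L$ satisfies $\Phi_L(\alpha)=\Phi_\infty(\alpha)$ exactly when $\alpha\le\kappa_L$. The statements about $L^*$ follow from this and (c). ∎

## 5. Exact Maximizers and Equal Widths

### 5.1 Architectures That Attain the Maximum

Theorem 7 ignores subexponential factors. We now consider *maximizers*, meaning architectures of size $N$ that attain $R_\infty(n_0,N)$ exactly.

**Theorem 10.**

- **(a)** *For $n_0\ge1$, the shallow architecture is a maximizer if and only if $N\le n_0+1$.*
- **(b)** *For each $0<\alpha<3$, the maximizers with $N\le\alpha n_0$ have depth bounded in terms of $\alpha$ alone.*
- **(c)** *If $n_0\to\infty$ and $N/n_0\to\alpha\in[\kappa,\infty)$, the depth of every maximizer tends to infinity.*
- **(d)** *Fix $A>\kappa$. There are $\eta,K>0$ and, for each $n_0$, a size $N$ with $(\kappa-o(1))n_0\le N\le An_0$ at which every maximizer satisfies*
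$$\eta\,n_l-K\le t_{l+1}\le A\,n_l\quad\text{for all layers }l.$$
*These maximizers have depth $\Theta(\log n_0)$, with constants depending on $A$.*

*Proof.* If all units of a layer $l<L$ are inactive, the patterns of the later layers are determined. Hence

$$R(n_0;\mathbf n)\le2^N\big(1-2^{-n_l-1}\big)\qquad(l<L).\tag{6}$$

**(a)** If $N\le n_0+1$, one layer attains at least $2^N-1$ regions, and by (6) no deep network has more.

Let $N\ge n_0+2$ and $n=N-1$. Take a first layer of $n$ hyperplanes in general position whose normals positively span $\mathbb R^{n_0}$. Then $\sum_ih_i^1\to\infty$ as $\|\mathbf x\|\to\infty$. For large $M$, a second layer with the single preactivation $\sum_ih^1_i-M$ splits every unbounded region. The number of regions is therefore at least

$$2\sum_{j\le n_0}\binom nj-\binom{n-1}{n_0}\ >\ 2\sum_{j\le n_0}\binom nj-\binom{n}{n_0}\ =\ R(n_0;N).$$

**(b)** Form the pyramid (4) using only $\lceil N/\alpha\rceil\le n_0$ of the inputs. Since $\alpha<3$, we can fix $\delta$ and its depth so that it has at least $N$ units for all large $N$. Its widths are all $\Omega(N)$. By Theorem 2, it realizes a fraction at least $1-2^{-cN}$ of its patterns, where $c>0$ depends only on $\alpha$.

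Deleting a unit from the last layer at most halves the number of patterns, so it does not lower this fraction. Delete units until $N$ remain. Comparison with (6) shows that a maximizer has $n_l\ge cN-1$ for all $l<L$. This bounds its depth for large $N$, and $L\le N$ handles the other sizes.

**(c)** A subsequence of depth at most $L$ would give $\Phi_L(\alpha)=\Phi_\infty(\alpha)$, contrary to Theorem 7.

**(d)** Choose a price $\lambda$ with $\Phi_\infty(A)/A<\lambda<1$. By (3) and concavity, for all $d\ge1$,

$$V(d;\mathbf m)\ge1\quad\Longrightarrow\quad|\mathbf m|\le Ad.\tag{7}$$

So $V(n_0;\cdot)$ attains its maximum over all architectures, at some size $N\le An_0$. A saturated sequence of ratio $\kappa$ shows that the logarithm of this maximum is at least $(1-\lambda)\kappa n_0-o(n_0)$. It is also at most $(1-\lambda)N$, so $N\ge(\kappa-o(1))n_0$.

Every maximizer $\mathbf n$ of this size also maximizes $V(n_0;\cdot)$. Lemma 9 gives $\eta n_l-K\le t_{l+1}$. By Lemma 1(d),

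$$V(n_0;\mathbf n)\le V(n_0;n_1,\dots,n_l)\,V(n_l;n_{l+1},\dots,n_L).$$

The first factor is at most $V(n_0;\mathbf n)$, so the second is at least $1$. Then (7) gives $t_{l+1}\le An_l$.

These two inequalities imply

$$t_l\ge(1+1/A)\,t_{l+1}\qquad\text{and}\qquad t_l+K\le(1+1/\eta)(t_{l+1}+K).$$

Since $t_1=N=\Theta(n_0)$, $t_L\ge1$ and $t_{L+1}=0$, we conclude that $L=\Theta(\log n_0)$. ∎

### 5.2 The Case of Equal Widths

The observation of Serra et al. (2018) came from dividing the neurons evenly among the layers. Let $U_L(\alpha)$ be the limit of $\frac1{n_0}\log R(n_0;n,\dots,n)$ for $L$ layers of width $n=\lfloor\alpha n_0/L\rfloor$.

**Proposition 11.** *For $\alpha>0$, the maximum of $U_L(\alpha)$ over $L$ is attained, and the least $L$ attaining it satisfies $\alpha/6<L<2\lceil\alpha\rceil$. For $\alpha>2$, this maximum is strictly less than $\Phi_\infty(\alpha)$.*

The proof is in Appendix C.

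## 6. Discussion

The depth that maximizes the number of regions does grow with the number of neurons per input, but the reason differs from the one in low dimension. A wide last layer does not use the dimensions that it could pass on. Lemma 9 shows that tapering the network uses them better, and the same argument then applies to the new last layer. This is why pyramids of unbounded depth appear when $N$ is only a constant multiple of $n_0$.

We have not determined $\kappa$ or the values of $\Phi_\infty$ beyond it. The interval $[3,6]$ comes from a question about one layer. To realize almost all of its patterns and pass on about $n/3$ dimensions, a layer of width $n$ needs about $n/2$ inputs, while Lemma 3 uses about $2n/3$. For exact maximizers, we do not know whether the depth stays bounded at all ratios below $\kappa$, or whether it is logarithmic at every ratio above $\kappa$.

These results concern the largest possible counts. Typical networks can have far fewer regions (Hanin and Rolnick, 2019), and we make no claim about the best depth for training.

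## References

- Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- Buck, R. C. Partition of space. *American Mathematical Monthly*, 50, 1943.
- Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.
- Gale, D. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.
- Hanin, B. and Rolnick, D. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.
- Hinz, P. Using activation histograms to bound the number of affine regions in ReLU feed-forward neural networks. arXiv:2103.17174, 2021.
- Hinz, P. and van de Geer, S. A framework for the construction of upper bounds on the number of affine linear regions of ReLU feed-forward neural networks. *IEEE Transactions on Information Theory*, 65, 2019.
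- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- Huchette, J., Muñoz, G., Serra, T., and Tsay, C. When deep learning meets polyhedral theory: A survey. arXiv:2305.00241, 2023.
- McMullen, P. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.
- Montúfar, G. Notes on the number of linear regions of deep neural networks. *SampTA*, 2017.
- Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. On the number of linear regions of deep neural networks. *NIPS*, 2014.
- Montúfar, G., Ren, Y., and Zhang, L. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.
- Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- Pascanu, R., Montúfar, G., and Bengio, Y. On the number of response regions of deep feed forward networks with piece-wise linear activations. *ICLR*, 2014.
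- Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- Serra, T., Tjandraatmadja, C., and Ramalingam, S. Bounding and counting linear regions of deep neural networks. *ICML*, 2018. arXiv:1711.02114.
- Stargalla, M., Hertrich, C., and Reichman, D. The computational complexity of counting linear regions in ReLU neural networks. *NeurIPS*, 2025.
- von Stengel, B. New maximal numbers of equilibria in bimatrix games. *Discrete & Computational Geometry*, 21, 1999.
- Ziegler, G. M. *Lectures on Polytopes*. Springer, 1995.

# Appendices

## A. Proof of Lemma 1

**(a)** By definition, $C_0$ is the maximal number of strict patterns, so $C_k\le C_0\le R$. For the reverse inequality, take an optimal network and choose one input for each pattern. Lower all biases in layer $l$ by $\varepsilon^{L+1-l}$. At the chosen inputs, the preactivations of layer $l$ change by $-\varepsilon^{L+1-l}+O(\varepsilon^{L+2-l})$. For small $\varepsilon>0$, the positive ones stay positive and all others become negative. Every original pattern is now strict.

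**(b)** Take optimal networks and read-outs for the two factors. For each covering pattern $\mathcal T$ of the second network, choose $\mathbf y_{\mathcal T}\in X_{\mathcal T}\subseteq\mathbb R^k$ at which its read-out vanishes. Multiply the first read-out by a constant so large that the image of each of its covering regions contains all the points $\mathbf y_{\mathcal T}$ in its interior.

Feed this read-out to the second network. It is affine, so it can be absorbed into the next layer. Let $\mathcal S$ be covering for the first network. The first read-out maps $X_{(\mathcal S,\mathcal T)}$ onto a set containing a neighborhood of $\mathbf y_{\mathcal T}$. On that neighborhood, the second network followed by its read-out agrees with a surjective affine map that vanishes at $\mathbf y_{\mathcal T}$. Thus $(\mathcal S,\mathcal T)$ is covering.

**(c)** Run the networks side by side on separate inputs and concatenate their read-outs. The regions and their images are Cartesian products. If $k=k'=0$, the shorter network can end early, with zero outgoing weights.

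**(d)** The pattern of the layers $\mathbf m$ at an input $\mathbf x$ is the pattern of a network with $n_L$ inputs at the point $\mathbf h^L(\mathbf x)$. It takes at most $R(n_L;\mathbf m)$ values. ∎

## B. Properties of the Exponential Rates

Lemma 1(c) gives

$$R_L(n_0+n_0',N+N')\ge R_L(n_0,N)\,R_L(n_0',N').$$

Together with monotonicity in $N$, this shows that $\log R_L(n_0,\lfloor\alpha n_0\rfloor)$ is superadditive in $n_0$. It is at most $\alpha n_0$. By Fekete's lemma, the limit $\Phi_L(\alpha)$ exists and equals the supremum over $n_0$, which proves (3). The same argument gives the limits for equal widths.

The displayed inequality also gives

$$R_L(2n_0,\lfloor(\alpha+\beta)n_0\rfloor)\ge R_L(n_0,\lfloor\alpha n_0\rfloor)\,R_L(n_0,\lfloor\beta n_0\rfloor).$$

Hence $\Phi_L$ is midpoint concave. It is nondecreasing, so it is concave and continuous on $(0,\infty)$. The bounds $0\le\Phi_L(\alpha)\le\alpha$ give continuity at $0$. Finally, if $N/n_0\to\alpha$, then monotonicity in $N$ and continuity of $\Phi_L$ give $\frac1{n_0}\log R_L(n_0,N)\to\Phi_L(\alpha)$.

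## C. Proof of Proposition 11

Let $u_L$ be the limit of $\frac1n\log R(n;n,\dots,n)$ for $L$ layers. By Lemma 1(d), $u_{L+L'}\le u_L+u_{L'}$.

A pattern depends on the input only through $\mathbf z^1\in\mathbb R^n$, so inputs beyond the first $n$ do not increase the maximum. Hence $U_L(\alpha)=\alpha u_L/L$ for $L\ge k:=\lceil\alpha\rceil$. Every such $L$ is a sum of integers in $[k,2k)$, and therefore

$$U_L(\alpha)\le\max_{k\le M<2k}U_M(\alpha).$$

So the maximum over all $L$ is attained below $2k$.

Composing the bound $C_j(j;3j)\ge4^j$ in series gives $u_L\ge2L/3$. The maximum is thus at least $2\alpha/3$. On the other hand, $C_j(n_0;\cdot)=0$ for $j>n_0$. Repeated use of Lemmas 5 and 1(a) then gives the product bound of Montúfar (2017):

$$R(n_0;n,\dots,n)\le\Big(\sum_{j\le n_0}\binom nj\Big)^L.$$

For $L\le\alpha/6$, this yields $U_L(\alpha)\le\alpha H(1/6)<0.651\,\alpha$, where $H$ is the binary entropy function. No such $L$ attains the maximum.

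Finally, suppose that $U_L(\alpha)=\Phi_\infty(\alpha)$. Then $\Phi_L(\alpha)=\Phi_\infty(\alpha)$, so $U_L(\alpha)=\alpha$ by Theorem 7. Theorem 4 forces $E=o(n_0)$. For equal widths, this is possible only if $L=1$ and $\alpha\le2$. ∎
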